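# On Steady-State Equivalence Between Independent and Joint Randomization in Mixing Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained team generally needs a shared lottery for Lagrangian duality to hold. We determine when the agents can produce that lottery themselves, through the system they control. The system has a Borel hidden state, countable observations, finite actions and no initial observation, and it satisfies the two-sided mixing condition of nonlinear filtering. Let $R_n$ be the set of agents who can reliably send messages to agent $n$. We prove the following. *i*) A coalition can generate common randomness with arbitrarily small error if and only if one random seed is available in every member's set $R_n$, or the *one-step* observations of these sets have a (possibly approximate) common part. Otherwise a variance inequality, uniform over horizons and feedback policies, prevents agreement. *ii*) For the whole team, the same condition is necessary and sufficient for approximating every joint mixture at all late times. It is also necessary and sufficient for strong duality in every strictly feasible problem with bounded steady-state costs and constraints. *iii*) For finite mixing systems with rational data, the condition can be checked in polynomial time. The first result extends the impossibility theorems of Witsenhausen and of Beigi and Gohari to controlled systems with hidden memory and any number of agents.

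## I. Introduction

In constrained control, randomized policies can outperform pure ones [3]. In a team it also matters who sees the randomness [5]. Khan and Subramanian [1] sorted the usual policy classes into two families. Independent mixtures of policies are equivalent to behavioral policy-profiles. Joint mixtures of pure profiles are equivalent to joint mixtures of behavioral ones and, for finite observations, to the randomized coordination policies of the common information approach [2]. The second family is convex but presupposes a shared lottery. The first needs none but can have a duality gap [4]. This leaves a basic question: when can the first family reproduce the second? The agents act on and observe the same system, so they might extract the lottery from it.

The known answers concern systems without hidden memory or without control. Two observers of an i.i.d. finite source can agree on a random bit only if their observations have a common part [6], [7]. Beigi and Gohari [8] showed that adaptive use of independent bipartite no-signalling boxes cannot increase maximal correlation. Sources steered by an adversary are treated in [9], and weakly dependent uncontrolled variables in [10]. In networks of independent classical or quantum sources, perfect coordination requires a common cause [11], [12]. Teams whose dice are shared by sub-coalitions are studied in [13].

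A partially observed team has memory and feedback at once. Correlation accumulates in the hidden state, actions depend on entire histories, and a third agent may steer the correlation between two others. Maximal correlation can then grow far beyond its one-step value (Remark 1). Our contributions, for systems satisfying the mixing condition of Assumption 1, are as follows.

*i*) Section III characterizes the coalitions that can generate common randomness, under any pattern of independent pre-shared seeds (Theorem 1). Its main step is a horizon-free variance inequality. For finite systems the criterion is decidable in polynomial time (Theorem 2).

*ii*) Section IV shows that this criterion decides both approximate steady-state equivalence with joint mixtures and strong duality for steady-state constraints (Theorem 3). When finite observations have full support, independent randomization suffices exactly when one agent can send messages to all the others (Corollary 1).

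## II. System Model and Preliminaries

### A. System Model

We use the model of [1], except that no observation precedes the first action.

- **Spaces.** There are $N\ge2$ agents. The hidden state lies in a standard Borel space $\mathcal S$. Agent $n$ has a countable observation set $\mathcal O^n$ and a finite action set $\mathcal A^n$ with at least two elements. Their products are $\mathcal O$ and $\mathcal A$. A common observation is modeled by appending it to every agent's observation.

- **Dynamics.** The state $S_0$ has law $\beta$. At time $t\ge0$ the agents choose $A_t$, and $(S_{t+1},O_{t+1})$ is drawn from a kernel $P(\cdot\mid S_t,A_t)$, called the *plant*. Agent $n$ has history $H^n_t=(A^n_0,O^n_1,\dots,A^n_{t-1},O^n_t)$. For $\Gamma\subseteq[N]$, write $H_t^\Gamma=(H^n_t)_{n\in\Gamma}$, and let $H_t=H_t^{[N]}$. A *pure policy* maps an agent's histories to her actions.

- **Randomization.** A *sharing pattern* is a family $\mathcal W$ of nonempty subsets of $[N]$ containing all singletons. For each $W\in\mathcal W$, a seed $\xi_W$, uniform on $[0,1]$, is shown to the members of $W$. Seeds are independent of one another and of $S_0$. A *mechanism* $x\in X(\mathcal W)$ gives each agent a pure policy that is a Borel function of the seeds she sees.

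When $\mathcal W$ consists of the singletons, $X(\mathcal W)$ is equivalent to the class $\mathcal U$ of behavioral policy-profiles [1, Theorem 3]. When $[N]\in\mathcal W$, it is the class $\mathcal M$ of joint mixtures of pure profiles. The latter is equivalent to joint mixtures of behavioral profiles and, for finite observations, to behavioral coordination policies [1, Theorems 4 and 5, Proposition 3]. Equivalent classes induce the same set of laws on histories, and hence on trajectories.

Let $P^k(ds',o_{1:k}\mid s,a_{0:k-1})$ be the law of $(S_k,O_{1:k})$ from state $s$ under a fixed action sequence.

**Assumption 1 (Mixing).** *There are $k\ge1$ and $\delta\in(0,1]$ such that, for all states $s,\bar s$ and all action sequences,*
$$P^k(\cdot\mid s,a_{0:k-1})\ \ge\ \delta\,P^k(\cdot\mid \bar s,a_{0:k-1}).$$

This is a controlled form of the mixing condition used in filtering [14], and it is assumed throughout. It holds for every memoryless channel. It holds when the state is the joint observation and has a positive finite transition matrix, as in the example of [15, Section 3]. It also holds for finite systems whose sensors have full support and whose state-transition matrices have positive $k$-fold products.

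### B. Constrained Optimization Problem

For bounded Borel costs $c:\mathcal S\times\mathcal A\to\mathbb R$ and $d:\mathcal S\times\mathcal A\to\mathbb R^K$, the *steady-state costs* are
$$C(x)=\limsup_{t\to\infty}\mathbb E^x c(S_t,A_t),\qquad D(x)=\limsup_{t\to\infty}\mathbb E^x d(S_t,A_t),$$
the second taken componentwise. For a class $X$ and a threshold $\breve D$, set
$$\operatorname{val}(X)=\inf\{C(x):x\in X,\ D(x)\le\breve D\},$$
$$\operatorname{dual}(X)=\sup_{\lambda\ge0}\ \inf_{x\in X}\big[C(x)+\lambda\cdot(D(x)-\breve D)\big].$$
The problem is *strictly feasible* if some $\mu\in\mathcal M$ has $D(\mu)<\breve D$ in every component.

These constraints apply at each late time rather than on average over time. On a mixing plant, time averages can be approximated with no randomization at all (Remark 3).

### C. Preliminaries

*Roadmap.* Lemma 2 bounds the total effect of replacing the hidden state while the agents keep their memories. Section III uses it to reduce the plant to a memoryless one. Section IV uses it to let agents adopt simulated histories.

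Fix a *default* joint action $a^\circ$.

**Lemma 1.**

*(a) Under a pure profile, changing the initial law changes the law of $(H_k,S_k)$, and that of every $H_t$, by a factor between $\delta$ and $\delta^{-1}$.*

*(b) Under $a^\circ$ the state has a unique invariant law $\pi$. After $\ell$ default steps from any state, the state's law is within $(1-\delta)^{\lfloor \ell/k\rfloor}$ of $\pi$ in total variation.*

*(c) Let $\nu_a(o)=\int P(\mathcal S,o\mid s,a)\,\pi(ds)$. Then $\delta\nu_a(o)\le P(\mathcal S,o\mid s,a)\le\delta^{-1}\nu_a(o)$.*

*Proof.* Under a pure profile, the law of $(H_k,S_k)$ is $P^k$ multiplied by the indicator that the actions agree with the profile. Integrate Assumption 1 over the two initial laws. Earlier histories are marginals, and later ones are obtained by applying a common kernel. This gives (a), and (c) is the case $t=1$. Summing Assumption 1 over observations gives Doeblin's condition, hence (b). ∎

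We will also use the standard comparison
$$\mathbb P\le b\,\mathbb P'\quad\Longrightarrow\quad \operatorname{Var}_{\mathbb P}Y\le b\operatorname{Var}_{\mathbb P'}Y, \tag{1}$$
which follows from $\operatorname{Var}Y=\min_y\mathbb E(Y-y)^2$.

Fix a pure profile and an initial law, and let $\mathcal G_t=\sigma(S_{0:t},H_t)$. Let $\Phi$ be a bounded Borel function of the actions, the observations, and the states from time $r_0$ onward. We allow $r_0=\infty$. For $t\le r_0$, let $\varphi_t(h,s)$ be the expectation of $\Phi$ when play resumes at time $t$ from history $h$ and state $s$. Then
$$\Phi_t:=\varphi_t(H_t,S_t)=\mathbb E[\Phi\mid\mathcal G_t].$$

**Lemma 2 (Restart).** *For $t+k\le r_0$, define $\rho_t\ge0$ by $\rho_t^2=\delta^{-1}\mathbb E[(\Phi_{t+k}-\Phi_t)^2\mid\mathcal G_t]$. Then*
$$|\varphi_t(H_t,s)-\Phi_t|\le\rho_t\ \text{ for every } s,\qquad \sum_t\mathbb E\rho_t^2\le\frac k\delta\operatorname{Var}\Phi .$$

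*Proof.* The difference $\varphi_t(H_t,s)-\Phi_t$ is the mean of $\varphi_{t+k}(H_{t+k},S_{t+k})-\Phi_t$ when the next $k$ steps are run from $s$. By Lemma 1(a), applied to the continuation profile, the law of $(H_{t+k},S_{t+k})$ from $s$ is at most $\delta^{-1}$ times its law from $S_t$. Jensen's inequality gives the first bound. For the second, expand $\Phi_{t+k}-\Phi_t$ into orthogonal martingale increments. Each increment occurs for at most $k$ values of $t$. ∎

## III. Common Randomness from the Plant

### A. System Model

**Definition 1 (Common coin).** A nonempty coalition $G\subseteq[N]$ *can toss a common coin* if the following holds for every $Q\in\mathbb N$ and $\varepsilon>0$. There are $x\in X(\mathcal W)$, a time $T$, and outputs $V^n\in[Q]$, each a Borel function of agent $n$'s seeds and $H^n_T$, such that $(V^n)_{n\in G}$ is within $\varepsilon$ in total variation of $(V,\dots,V)$, with $V$ uniform on $[Q]$.

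**Definition 2 (Autonomous sets).** A set $\Gamma\subseteq[N]$ is *autonomous* if, for pure profiles started from $\pi$, the law of every $H^\Gamma_t$ does not depend on the policies of agents outside $\Gamma$.

The set $[N]$ is autonomous. Changing one policy at a time shows that intersections of autonomous sets are autonomous. So each agent $n$ lies in a smallest autonomous set $R_n$. Lemma 6 identifies $R_n$ as the set of agents who can reliably send messages to $n$.

Unions of autonomous sets need not be autonomous. For example, agent 1 may observe a fresh fair bit, and agent 2 the sum modulo 2 of that bit and agent 3's action.

**Definition 3 (Common part).** Fix $g\in G$. Let $\kappa_0$ be the least nonnegative constant such that
$$\operatorname{Var}_{\nu_a}(f^g)\le\kappa_0\sum_{n\in G}\operatorname{Var}_{\nu_a}(f^n-f^g) \tag{2}$$
for all $a\in\mathcal A$ and all bounded functions $f^n=f^n(o^{R_n})$. If no finite constant works, $G$ *has a common part*.

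By the triangle inequality, finiteness of $\kappa_0$ does not depend on $g$. For finite $\mathcal O$, both sides of (2) are quadratic forms on a finite-dimensional space. A common part then means that, for some $a$, there are functions $f^n(o^{R_n})$ that are $\nu_a$-almost surely equal and nonconstant. This is the notion of [6]. For infinite $\mathcal O$, the definition also admits approximate common parts.

### B. Analytic and Structural Results

**Theorem 1.** *Under Assumption 1, for any initial law and sharing pattern, $G$ can toss a common coin if and only if at least one of the following holds:*

*(C1) Some $W\in\mathcal W$ intersects $R_n$ for every $n\in G$.*

*(C2) $G$ has a common part.*

*Suppose neither holds, and put*
$$L=\lceil4k/\delta\rceil,\qquad \kappa_1=8\kappa_0(1+k/\delta)\,\delta^{-2L},\qquad \kappa=\delta^{-2}\max\{1,\kappa_1\}.$$
*For $n\in G$, let $F^n$ be a bounded Borel function of $H_T^{R_n}$ and of the seeds seen by members of $R_n$. Then, for every horizon $T$ and every $x\in X(\mathcal W)$,*
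$$\operatorname{Var}F^g\le\kappa\sum_{n\in G}\operatorname{Var}(F^n-F^g). \tag{3}$$

*Proof.* Lemmas 3–5 prove (3). Take $Q=2$ and $F^n=\mathbf 1\{V^n=1\}$. As the error of a coin tends to zero, the left side of (3) tends to $1/4$ and the right side to $0$. This proves necessity. Lemmas 6 and 7 prove sufficiency. ∎

Write $\Delta^n=F^n-F^g$. The *memoryless plant* draws $O_{t+1}$ from $\nu_{A_t}$ and has no state. The first lemma is a multi-agent form of the tensorization in [7], [8].

**Lemma 3.** *Let $\kappa_0<\infty$. In the memoryless plant, under a pure profile, bounded functions $F^n(H^{R_n}_T)$ satisfy $\operatorname{Var}F^g\le\kappa_0\sum_n\operatorname{Var}\Delta^n$.*

*Proof.* By autonomy at time 1, the $R_n$-marginal of $\nu_a$ depends only on $a^{R_n}$. Backward induction then shows that $\mathbb E[F^n\mid H_t]$ depends only on $H^{R_n}_t$. Given $H_t$, the action $A_t$ is fixed and $\mathbb E[F^n\mid H_{t+1}]$ is a function of $O^{R_n}_{t+1}$. Apply (2) conditionally, take expectations, and sum over $t$ using orthogonality of martingale increments. ∎

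With a hidden state this argument fails, because observations outside $R_n$ help to predict $F^n$. We restore the dependence on $H_t^{R_n}$ alone by redrawing the state from $\pi$.

**Lemma 4.** *Let $\kappa_0<\infty$. In the original plant, under a pure profile started from $\pi$, bounded functions $F^n(H^{R_n}_T)$ satisfy $\operatorname{Var}F^g\le\kappa_1\sum_n\operatorname{Var}\Delta^n$.*

*Proof.* Let $\varphi^n_t$ and $F^n_t$ be the quantities of Lemma 2 for $\Phi=F^n$. Define
$$\widetilde F^n_t=\int\varphi^n_t(H_t,s)\,\pi(ds),\qquad \Delta^n_t=F^n_t-F^g_t,\qquad \widetilde\Delta^n_t=\widetilde F^n_t-\widetilde F^g_t .$$

*Step 1: $\widetilde F^n_t$ depends only on $H^{R_n}_t$.* For $t\ge T$ it equals $F^n$. For $t<T$ and $H_t=h$, let $u_h$ be the continuation profile, whose $j$th policy is determined by $h^j$. Then
$$\widetilde F^n_t=\mathbb E_\pi^{u_h}\big[F^n(h^{R_n},H^{R_n}_{T-t})\big].$$
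By autonomy, this expectation is unaffected by the policies of $u_h$ outside $R_n$.

*Step 2: the cost of redrawing.* Apply Lemma 2 separately to $F^g$ and to each $\Delta^n$:
$$\sum_t\mathbb E(\widetilde F^g_t-F^g_t)^2\le\frac k\delta\operatorname{Var}F^g,\qquad
\sum_t\mathbb E(\widetilde\Delta^n_t-\Delta^n_t)^2\le\frac k\delta\operatorname{Var}\Delta^n. \tag{4}$$
Split the first sum into residue classes modulo $L$. For some $r\in[L]$, the times $t_j=r+(j-1)L$, $j\ge1$, satisfy
$$\sum_j\mathbb E(\widetilde F^g_{t_j}-F^g_{t_j})^2\le\tfrac14\operatorname{Var}F^g.$$
Let $\operatorname{Var}_j$ denote variance conditional on $\mathcal G_{t_{j-1}}$ for $j\ge2$, and unconditional variance for $j=1$. Put $t_0=0$. By orthogonality,
$$\operatorname{Var}F^g=\sum_j\mathbb E\operatorname{Var}_j F^g_{t_j}\le2\sum_j\mathbb E\operatorname{Var}_j\widetilde F^g_{t_j}+\tfrac12\operatorname{Var}F^g.$$
Therefore
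$$\operatorname{Var}F^g\le4\sum_j\mathbb E\operatorname{Var}_j\widetilde F^g_{t_j}. \tag{5}$$

*Step 3: one window.* The window from $t_{j-1}$ to $t_j$ has at most $L$ steps. Each conditional observation probability in it is an average of $P(\mathcal S,o\mid s,a)$ over $s$. By Lemma 1(c), the conditional law of the window's history is within a factor $\delta^{\pm L}$ of its law in the memoryless plant under the same continuation profile.

By Step 1, Lemma 3 applies in that plant to the functions $\widetilde F^n_{t_j}$. Using (1) twice gives
$$\operatorname{Var}_j\widetilde F^g_{t_j}\le\kappa_0\delta^{-2L}\sum_n\operatorname{Var}_j\widetilde\Delta^n_{t_j}. \tag{6}$$

*Step 4: summation.* By orthogonality and the second bound in (4),
$$\sum_j\mathbb E\operatorname{Var}_j\widetilde\Delta^n_{t_j}\le2\sum_j\mathbb E\operatorname{Var}_j\Delta^n_{t_j}+2\sum_j\mathbb E(\widetilde\Delta^n_{t_j}-\Delta^n_{t_j})^2\le2\Big(1+\frac k\delta\Big)\operatorname{Var}\Delta^n .$$
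Combine this with (5) and (6). ∎

The large factor $\delta^{-2L}$ multiplies only errors controlled by the disagreements $\Delta^n$. The error controlled by $\operatorname{Var}F^g$ is absorbed before any change of measure. This is why no smallness condition on the memory is needed.

**Lemma 5.** *If neither (C1) nor (C2) holds, then (3) holds.*

*Proof.* First let $S_0\sim\pi$. Given the seeds $\xi$, the profile is pure, so Lemma 4 gives
$$\mathbb E\operatorname{Var}(F^g\mid\xi)\le\kappa_1\sum_n\mathbb E\operatorname{Var}(\Delta^n\mid\xi).$$
By autonomy, $\bar F^n=\mathbb E[F^n\mid\xi]$ depends only on seeds $\xi_W$ with $W\cap R_n\ne\emptyset$. Take its orthogonal Hoeffding decomposition $\bar F^n=\sum_{I\subseteq\mathcal W}\bar F^n_I$ [16]. A component $\bar F^n_I$ vanishes if $I$ contains a seed on which $\bar F^n$ does not depend.

For nonempty $I$, pick $W\in I$. Since (C1) fails, some $n\in G$ has $W\cap R_n=\emptyset$, and then $\bar F^g_I=-(\bar F^n-\bar F^g)_I$. Summing squared norms over $I$ yields
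$$\operatorname{Var}\bar F^g\le\sum_n\operatorname{Var}(\bar F^n-\bar F^g).$$
The law of total variance now gives (3) with constant $\max\{1,\kappa_1\}$. Passing from $\pi$ to $\beta$ costs a factor $\delta^{-2}$, by Lemma 1(a) and (1). ∎

Say that $j$ *reaches* $n$ if, for every $\varepsilon>0$, there are a time $T$, pure profiles $u_0,u_1$ differing only in $j$'s policy, and a function of $H^n_T$ that equals $b$ with probability at least $1-\varepsilon$ under $u_b$, from every initial state. Such transmissions can be run one after another, with bits chosen from earlier events, and their error probabilities add.

**Lemma 6.** *Agent $j$ reaches $n$ if and only if $j\in R_n$.*

*Proof.* If $j\notin R_n$, then $u_0$ and $u_1$ give $H^n_T$ the same law from $\pi$, so $j$ does not reach $n$.

Let $\Gamma$ be the set of agents who reach $n$. It contains $n$, who can record a bit in her first action. It remains to show that $\Gamma$ is autonomous.

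Suppose not. Changing one policy at a time, we find pure profiles $v_0,v_1$ that differ only for one $j\notin\Gamma$, and a history $h$, such that $p_b=\mathbb P^{v_b}_\pi(H^\Gamma_T=h)$ satisfies $|p_1-p_0|=4\eta>0$. To send $b$, use the following trial.

1. All agents play the default action for $\ell$ steps.
2. They run $v_b$ for $T$ steps. Only $j$ needs to know $b$.
3. Each $i\in\Gamma$ tells $n$ whether her history during these $T$ steps was $h^i$.

Agent $n$ declares success if all answers are yes. Take $\ell$ large and the transmissions accurate. By Lemma 1(b), the success probability is then within $\eta$ of $p_b$ from every state.

Repeat the trial. By the Azuma–Hoeffding inequality, the success frequency differs from $p_b$ by less than $2\eta$ with probability tending to one, uniformly in the initial state. So $j$ reaches $n$, a contradiction. ∎

**Lemma 7.** *Each of (C1) and (C2) lets $G$ toss a common coin.*

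*Proof.* Under (C1), compute a uniform $V\in[Q]$ from $\xi_W$. For each $n\in G$, a member of $W\cap R_n$ sends its binary digits to $n$, using Lemma 6.

Under (C2), we adapt the central limit argument of [7]. Fix $\eta>0$. Some $a$ and $(f^n)$ violate (2) with constant $\eta^{-3}$. The strict violation persists when each $f^n$ is set to zero outside a large finite set. After centering and scaling, each $f^n$ is constant outside a finite set and, under $\nu_a$,
$$\mathbb Ef^n=0,\qquad\operatorname{Var}f^g=1,\qquad\mathbb E(f^n-f^g)^2\le\eta^3 .$$
Repeat $r$ times: play $\ell$ default steps, then play $a$. Let $Y_1,\dots,Y_r$ be the observations following these plays of $a$. As $\ell\to\infty$, their law tends to $\nu_a^{\otimes r}$ in total variation.

Each $f^n(Y_i)$ is determined by finitely many bits held by members of $R_n$. By Lemma 6, agent $n$ can therefore learn $\Sigma^n=r^{-1/2}\sum_if^n(Y_i)$ with arbitrarily small error probability.

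Divide $\mathbb R$ into $Q$ intervals of equal standard Gaussian measure, and let $V^n$ index the interval containing $\Sigma^n$. Under $\nu_a^{\otimes r}$, the variable $\Sigma^g$ is asymptotically standard Gaussian. Chebyshev's inequality gives $\mathbb P(|\Sigma^n-\Sigma^g|>\eta)\le\eta$. Hence $V^g$ is asymptotically uniform and
$$\limsup_{r\to\infty}\mathbb P(V^n\ne V^g)\le(Q+1)\eta.$$
Choose $\eta$ small, then $r$ large, then $\ell$ large and the transmissions accurate. ∎

*Remark 1 (Memory can increase correlation).* Let a hidden fair bit flip with small probability at each step, and let two agents observe it through independent, very noisy sensors. The one-step maximal correlation is near zero. With the sensors fixed and the flip probability small enough, majority votes agree with probability near one. Thus the monotonicity of [8] does not extend to mixing plants. Theorem 1 shows that the correlation still stays bounded away from one for each fixed plant of this kind.

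*Remark 2 (Ergodicity of the state is not enough).* Let $S_t$ be i.i.d. fair bits, $O^1_{t+1}=S_{t+1}$ and $O^2_{t+1}=S_t$. With private seeds, neither (C1) nor (C2) holds, yet $O^1_t=O^2_{t+1}$ supplies common bits. This plant violates Assumption 1.

Autonomy involves all horizons and all feedback policies. It can nevertheless be tested efficiently.

**Theorem 2.** *Let $\mathcal S$ and $\mathcal O$ be finite, and let a plant satisfying Assumption 1 be given by its full table of rational transition probabilities. Then the sets $R_n$ can be computed, and (C1) and (C2) decided, in time polynomial in the size of that table.*

*Proof.* The laws $\pi$ and $\nu_a$ are found by linear algebra. Since $2^N\le|\mathcal A|$, we may test every $\Gamma\subseteq[N]$ for autonomy. This yields the sets $R_n$ and decides (C1). For (C2), join two points of the support of $\nu_a$ when they agree on $R_n$ for some $n\in G$. A common part exists exactly when this graph is disconnected for some $a$.

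It remains to test a set $\Gamma$. Let $P_{a,o}$ be the matrix with entries $P(s',o\mid s,a)$. Encode a pure policy of agent $j$ by the indicator $r^j$ of the length-$T$ histories consistent with it. Every history is consistent with some policy. Hence $\Gamma$ is autonomous exactly when, for all $T$ and $h^\Gamma$, the multilinear form
$$\Lambda\big((r^j)_{j\notin\Gamma}\big)=\sum_{(h^j)_{j\notin\Gamma}}\ \prod_{j\notin\Gamma}r^j(h^j)\ \ \pi P_{a_0,o_1}\cdots P_{a_{T-1},o_T}\mathbf 1$$
is constant over pure policies.

Let $r^\circ$ encode the default policy. For an individual history $v$ of length $t<T$ and an action $b$, define
$$e_{v,b}(h)=\mathbf 1\{h\text{ begins with }v\}\,\big(\mathbf 1\{a_t=b\}-\mathbf 1\{a_t\text{ is default}\}\big)\,\mathbf 1\{\text{later actions are default}\}.$$
This is a difference of two policy indicators. Both policies play the actions of $v$ and then the default, except that the first plays $b$ at history $v$. Conversely, every policy indicator is $r^\circ$ plus a sum of such terms: telescope over the time at which the policy is abandoned for the default.

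Thus $\Lambda$ is constant exactly when it vanishes whenever the agents in a nonempty $J\subseteq[N]\setminus\Gamma$ receive terms $e_{v,b}$ and the other outsiders receive $r^\circ$.

Each such value has the form $\pi\widehat P_1\cdots\widehat P_T\mathbf 1$. Call the length of $v$ the agent's *branching time*. At a given step, let $I\subseteq J$ contain the agents who branch now or later, and let $E\subseteq I$ contain those who branch now. The step specifies the actions of $\Gamma\cup I$ and the observations of $\Gamma\cup(I\setminus E)$. Its matrix is
$$\widehat P=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}\sum_oP_{a(E'),o}.$$
Here $o$ ranges over observations with the specified coordinates. The action $a(E')$ is as specified on $\Gamma\cup(I\setminus E)\cup E'$ and is default elsewhere. The next step has $I\setminus E$ in place of $I$.

Let $(\mathcal V_I)$ be the smallest family of row spaces with $\pi\in\mathcal V_J$ for all nonempty $J$, and $\mathcal V_I\widehat P\subseteq\mathcal V_{I\setminus E}$ for all steps. Then $\Gamma$ is autonomous exactly when $\mathcal V_\emptyset\mathbf 1=\{0\}$.

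As in equivalence testing for probabilistic automata [17], compute this family by adding linearly independent vectors until it is closed. There are at most $2^N|\mathcal S|$ additions and $3^N|\mathcal A||\mathcal O|$ step matrices. Each added vector is $\pi$ times at most $2^N|\mathcal S|$ matrices, so its bit length is polynomial. ∎

## IV. Steady-State Equivalence and Duality

### A. System Model

Put $Z_t=(S_t,A_t,O_{t+1})$. A *window statistic* is a bounded Borel map $\psi:(\mathcal S\times\mathcal A\times\mathcal O)^w\to\mathbb R^J$, for some finite $w$ and $J$. Write $\psi_t=\psi(Z_t,\dots,Z_{t+w-1})$.

**Definition 4.** The class $X(\mathcal W)$ is *steady-state equivalent* to $\mathcal M$ if, for every $\mu\in\mathcal M$, every window statistic $\psi$ and every $\varepsilon>0$, some $x\in X(\mathcal W)$ satisfies
$$\limsup_{t\to\infty}\|\mathbb E^x\psi_t-\mathbb E^\mu\psi_t\|_\infty\le\varepsilon.$$

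The mixture $\mu$ may use infinitely many common bits, and $\mathbb E^\mu\psi_t$ need not converge.

### B. Analytic and Structural Results

**Theorem 3.** *Under Assumption 1, for any initial law and sharing pattern, the following are equivalent:*

*(A) Condition (C1) or (C2) holds for $G=[N]$.*

*(B) $X(\mathcal W)$ is steady-state equivalent to $\mathcal M$.*

*(C) $\operatorname{val}(X(\mathcal W))=\operatorname{val}(\mathcal M)$ in every strictly feasible problem of Section II-B.*

*(D) $\operatorname{val}(X(\mathcal W))=\operatorname{dual}(X(\mathcal W))$ in every such problem.*

*If (A) fails, there is a strictly feasible problem with one constraint and $\{0,1\}$-valued costs in which both equalities fail by at least $1/(32\kappa N)$.*

*Proof.* Lemma 8 shows that (A) implies (B). Lemma 9 shows that (B) implies (C) and (D). Lemma 10 proves the last assertion, and so each of (C) and (D) implies (A). ∎

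**Lemma 8.** *(A) implies (B).*

*Proof.* Fix $\mu$ and $\psi$, with $\|\psi\|_\infty\le1$, and let $\eta\in(0,1)$. Choose integers $M$ and $B$ with
$$k/(\delta M)\le\eta^2,\qquad (M+k+w)/B\le\eta.$$
Call $t$ *interior* to the block $[\sigma,\sigma+B)$ if $\sigma+M+k\le t\le\sigma+B-w$.

*Step 1: plans.* A random *plan* for this block is $\omega=(U,m,H^*_m,S^*_m)$. Here $U\sim\mu$ is a pure profile, $m$ is independent and uniform on $\{\sigma,\dots,\sigma+M-1\}$, and $(H^*_m,S^*_m)$ comes from a simulated run of $U$ from $\beta$.

To execute the plan, the agents play the default from $\sigma$ until $m$. For the rest of the block, agent $n$ follows $U^n$ as though her history at time $m$ had been $H^{*n}_m$.

Fix an interior $t$ and a coordinate $i$. Apply Lemma 2 to the simulated run, with $\Phi=\psi_{t,i}$ and $r_0=t$. Put $\gamma(\omega)=\Phi_m$ and $\rho(\omega)=\min\{\rho_m,2\}$. Averaging over plans gives
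$$\mathbb E\gamma=\mathbb E^\mu\psi_{t,i},\qquad\mathbb E\rho\le\sqrt{k/(\delta M)}\le\eta .$$
If the plan is executed and the true state at time $m$ is $s$, the conditional mean of $\psi_{t,i}$ is $\varphi_m(H^*_m,s)$. This is within $\rho(\omega)$ of $\gamma(\omega)$ for every $s$.

*Step 2: finitely many plans.* We sample as in [18]. Choose $Q$ with $4BJe^{-Q\eta^2/2}<1$, and draw $Q$ independent plans. Apply Hoeffding's inequality and a union bound. With positive probability, the empirical means of $\gamma$ and $\rho$ are within $\eta$ of their expectations for all interior $t$ and all $i$.

Fix such plans $\omega_{\sigma,1},\dots,\omega_{\sigma,Q}$ for every $\sigma$. The number $Q$ does not depend on $\sigma$. Averaged over these plans, the mean of $\psi_t$ is within $3\eta$ of $\mathbb E^\mu\psi_t$ at interior times. This holds even if the true starting state depends on the plan.

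*Step 3: one coin.* By Theorem 1, the team can toss a coin $(q,p)\in[Q]\times[B]$ with error $\eta$, finishing at some time $T_0$. Each agent then uses her own output. She plays the default until the first $\sigma\ge T_0$ with $\sigma\equiv p\pmod B$. In every block starting at such a $\sigma$, she executes her part of $\omega_{\sigma,q}$. This defines $x\in X(\mathcal W)$.

Let $t\ge T_0+B$. Replacing the probabilities of the coin's outcomes by the ideal ones changes $\mathbb E^x\psi_t$ by at most $2\eta$. The time $t$ is interior for all but a fraction $\eta$ of the phases $p$, and the exceptional phases contribute at most $2\eta$. With Step 2, this gives $\|\mathbb E^x\psi_t-\mathbb E^\mu\psi_t\|_\infty\le7\eta$. ∎

*Remark 3.* Instead of tossing a coin, draw one independent plan for each block $[jB,(j+1)B)$. By the strong law of large numbers, almost every realization is a *pure* profile whose time-averaged expected statistics are asymptotically within $3\eta$ of those of $\mu$. Condition (A) is needed only to match $\mu$ at individual times.

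**Lemma 9.** *(B) implies (C) and (D).*

*Proof.* Let $\mathcal Z(X)$ be the closure of
$$\{z\in\mathbb R^{1+K}:z\ge(C(x),D(x))\text{ for some }x\in X\}.$$
Every mechanism is a joint mixture, so (B), applied to $(c,d)$, gives $\mathcal Z(X(\mathcal W))=\mathcal Z(\mathcal M)=:\mathcal Z$. This set is convex because $\mathcal M$ is convex and $\limsup$ is subadditive.

Define $v(y)=\inf\{z_0:z\in\mathcal Z,\ z_{1:K}\le y\}$. This function is convex and nonincreasing. Strict feasibility makes it finite near $\breve D$, hence continuous and subdifferentiable there. For either class $X$ and every $\eta>0$,
$$v(\breve D)\le\operatorname{val}(X)\le v(\breve D-\eta\mathbf 1).$$
Letting $\eta\to0$ proves (C).

Let $-\lambda$ be a subgradient of $v$ at $\breve D$. Then $\lambda\ge0$, and every mechanism satisfies
$$C(x)\ge v(D(x))\ge v(\breve D)-\lambda\cdot(D(x)-\breve D).$$
Together with weak duality, this proves (D). ∎

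**Lemma 10.** *If (A) fails, the last assertion of Theorem 3 holds.*

*Proof.* Label each agent's actions by $0$ and $1$, using both labels. Set
$$c=\mathbf 1\{\text{not all labels are }1\},\qquad d=\mathbf 1\{\text{not all labels are }0\},\qquad\breve D=\tfrac12 .$$
The all-zero profile is strictly feasible. A fair lottery between the all-zero and all-one profiles gives $\operatorname{val}(\mathcal M)\le1/2$. The same two pure profiles give
$$\operatorname{dual}(X(\mathcal W))\le\sup_{\lambda\ge0}\min\{1-\lambda/2,\ \lambda/2\}=\tfrac12.$$

Fix $x\in X(\mathcal W)$ and a time $t$. Let $p_b$ be the probability that all labels at time $t$ equal $b$. Applying (3) to the labels gives
$$p_0p_1\le\kappa(N-1)(1-p_0-p_1).$$
Put $\theta=1/(32\kappa N)$. If both $p_0$ and $p_1$ were at least $1/2-\theta$, the left side would be at least $1/16$ and the right side less than $1/16$. A feasible $x$ has $p_0\ge1/2-\theta$ at all late times. Hence $p_1<1/2-\theta$ at those times, and $C(x)\ge1/2+\theta$. ∎

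**Corollary 1.** *Under Assumption 1, suppose $\mathcal O$ is finite and every $\nu_a$ has full support. Then $\mathcal U$ is steady-state equivalent to joint mixtures, and so to behavioral coordination policies, exactly when some agent reaches all the others.*

*More generally, add one seed, shared by a set $W$, to the private seeds. The least $|W|$ for which equivalence holds is the number of minimal nonempty autonomous sets.*

*Proof.* If $\bigcap_nR_n\ne\emptyset$, then (C1) holds with a singleton. Otherwise every coordinate is omitted by some $R_n$. Any single coordinate can then be changed along an edge of the graph in the proof of Theorem 2, so that graph is connected and (C2) fails. Thus (A) reduces to (C1), and Lemma 6 gives the first claim.

The minimal nonempty autonomous sets are disjoint. Each equals $R_n$ for each of its members $n$, and every $R_n$ contains one of them. So $W$ meets every $R_n$ exactly when it meets each of these minimal sets. ∎

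## V. Conclusion

For mixing plants, we determined when the two families of randomized policies in [1] become approximately equivalent in steady state. Agents can generate common randomness in only two ways: by distributing an existing seed through the plant, or by using a common part that is already visible in one step. If neither is available, no amount of time or feedback closes the duality gap. For finite mixing plants, the two cases can be distinguished in polynomial time.

The results do not address the duality gap at a fixed discount factor, where the time spent tossing the coin has a cost. The constant in (3) has not been optimized. Plants whose hidden state restricts the possible observations need a different criterion, as Remark 2 shows.
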